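# Removing time acceleration from the offline evaluation of contextual bandit algorithms via gated feedback

Claude

*Autonomous unpublished manuscript*

## Abstract

A recommender system that learns online should be tested on past data before it meets real users. The usual test, replay, keeps one logged record in $K$, where $K$ is the number of items. The learner therefore sees the world change $K$ times too fast. Nicol, Mary and Preux (2014) named this time acceleration and proposed to repair the evaluator. We ask instead what it costs to design a learner that does not suffer from it.

We characterize the algorithms that can be replayed exactly at one round per record, however the world changes. We then bound the regret of every algorithm that can be evaluated accurately by any method. Without contexts, the best per-trial regret over $T$ rounds is $(1+o(1))\sqrt{K\ln K/(2T)}$, so the factor $K$ in learning time shrinks to order $\ln K$. Against a finite class of policies, the guarantee of EXP4 is kept up to a factor $\sqrt2$. In the linear model of LinUCB, the whole factor $K$ is unavoidable, up to logarithms.

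## 1. Introduction

On a news portal, an article may be worth recommending for only a few hours. A system has to discover its appeal during that time, so its speed of learning matters as much as its final accuracy. Live experiments measure this speed, but they are expensive. One would rather use a log in which items were shown uniformly at random.

Nicol, Mary and Preux (2014) explained why this is difficult. Replaying a log of $T$ records gives the learner about $T/K$ rounds. A longer log does not lengthen the life of an article. Their method, BRED, expands the log by resampling, on windows where the world is assumed static.

Their work and its successors take the algorithm as given. Yet whoever evaluates an algorithm usually also designs it. This leads to our question: **how well can an algorithm learn if its run of $T$ rounds must be reproducible from a log of $T$ records?**

Call an algorithm *evaluable* if its click rate can be reproduced offline to within $\sqrt{K/T}$ in every world. This is the order of accuracy that importance weighting gives for a fixed policy. The table gives our answers in terms of per-trial regret. The slowdown is the squared ratio of the two regrets, that is, the factor by which learning takes longer.

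| Setting | Without the requirement | Evaluable algorithms | Slowdown |
|---|---|---|---|
| No context, large $K$ | $\Theta(\sqrt{K/T})$ | $(1+o(1))\sqrt{K\ln K/(2T)}$ | $\Theta(\ln K)$ |
| One linear model per item, dimension $d$, large $T$ | $\tilde\Theta(\sqrt{Kd/T})$ | $\tilde\Theta(K\sqrt{d/T})$ | $\tilde\Theta(K)$ |
| $N$ policies | $\sqrt{2K\ln N/T}$ (EXP4) | at most $2\sqrt{K\ln N/T}$ | at most 2, relative to that bound |

The upper bounds come from explicit algorithms that ignore part of the feedback on their favourite items. The lower bounds hold for all algorithms and all evaluation methods, including BRED with any amount of jitter.

## 2. Background and notations

### 2.1 Contextual bandits

A *world* is a distribution of a sequence $(x_t,\vec r_t)_{t\le T}$ of contexts and reward vectors $\vec r_t\in\{0,1\}^K$, with $K\ge2$. The sequence is drawn independently of the coins of the player. The world is *stationary* if the pairs are i.i.d. In that case $f(x,a)$ denotes the click probability of action $a$ in context $x$.

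An algorithm $A$ has a memory state $s$, which includes the clock. It sees $x_t$, draws $a_t\sim p(\cdot\mid s,x_t)$, and draws its next state from a kernel $Q(\cdot\mid s,x_t,a_t,\vec r_t[a_t])$. Its click rate is
$$C=\frac1T\sum_{t=1}^T\vec r_t[a_t].$$
As in Nicol et al., $CTR_A(T)$ is the law of $C$ and $g_A(T)$ is its mean.

We write $\rho$ for the worst-case per-trial regret, in one of three settings.

- **No context.** The benchmark is $\max_a\mathbb E\frac1T\sum_t\vec r_t[a]$, and $\rho$ is the supremum over all worlds of the benchmark minus $g_A(T)$.
- **$N$ policies.** The benchmark is the best expected click rate among $N$ given maps from $(t,x)$ to actions. The supremum is again over all worlds.
- **Linear.** The supremum is over stationary worlds with $x\in\mathbb R^d$, $\|x\|\le1$ and $f(x,a)=\beta_a+w_a^\top x$, where $|\beta_a|\le1$ and $\|w_a\|\le1$. The benchmark is $v=\mathbb E\max_af(x,a)$. This is the disjoint model of LinUCB (Li et al., 2010).

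The unrestricted rates in the table come from Auer et al. (2002), Audibert and Bubeck (2009), and the analysis of SupLinUCB (Chu et al., 2011) run with one regression per action. They serve only for comparison.

### 2.2 Evaluation

The log is $S=(x_t,u_t,\vec r_t[u_t])_{t\le T}$, where the $u_t$ are independent uniform actions. A *method* is any randomized function $\hat g$ of $S$. It may know $A$ and use unlimited computation.

We want $\hat g$ to behave like the outcome of a live test, so we set
$$\mathrm{err}=\sup_{\text{worlds}}W_1\big(\text{law of }\hat g,\ CTR_A(T)\big).$$
Here $W_1$ is the Wasserstein distance, the least value of $\mathbb E|\hat g-C|$ over couplings. The algorithm is **evaluable** if some method has $\mathrm{err}\le\sqrt{K/T}$.

The supremum includes worlds in which the learner's own model is wrong, since detecting such failures is the purpose of a data-driven test. Our lower bounds also cover methods that output a whole estimated distribution, as BRED does: draw $\hat g$ from it and use the convexity of $W_1$.

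## 3. Earlier responses to time acceleration

Replay (Langford et al., 2008; Li et al., 2011) shows a record to the learner only when the learner picks the logged action. Several methods lengthen the resulting run. Mandel et al. (2015) store rewards in queues, BRED resamples them, and Abensur et al. (2019) borrow them from nearby times. All three rely on some stationarity. Praharaj et al. (2026) fit a simulator to a stationary bandit and obtain confidence intervals that are valid as the log grows while the horizon stays fixed.

The closest work is that of Dudík et al. (2012). They accept records with a truncated probability and score every record by importance weighting. For a general learner the truncation causes a bias, which they bound. Algorithm 1 below borrows both ideas. We make the truncation part of the deployed learner, and we let its clock advance on rejected records. The bias then vanishes, and the question becomes how much regret this costs.

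Learning from a subset of the feedback is familiar from label-efficient prediction (Cesa-Bianchi et al., 2005). Trade-offs between regret and inference are known for data collected by the learner itself (Simchi-Levi and Wang, 2023). We know of no earlier bounds on the regret needed for a learner to be evaluable from someone else's log.

## 4. Gated replay

An algorithm is **gated** if each round has the following form. After seeing $x_t$, it chooses a distribution $p_t$ and numbers
$$0\le q_t(a)\le\min\{p_t(a),1/K\}.$$
It plays $a_t\sim p_t$ and *reads* the reward with probability $q_t(a_t)/p_t(a_t)$. An unread click counts in $C$, but the learner is not told about it.

> **Algorithm 1: Gated replay**
>
> *Input:* a gated algorithm and a log $S$.
>
> For $t=1,\dots,T$:
> 1. Give $x_t$ to the algorithm and obtain $p_t,q_t$.
> 2. Set $\hat r_t=\frac12+Kp_t(u_t)\,(\vec r_t[u_t]-\frac12)$.
> 3. With probability $Kq_t(u_t)$, set $a_t=u_t$ and let the algorithm read the reward.
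> 4. Otherwise, draw $a_t$ proportionally to $p_t-q_t$ and let the algorithm proceed without reading.
>
> *Output:* $\hat g=\frac1T\sum_t\hat r_t$.

We use one gated learner for each setting.

**Gated FTRL** (no context). Let $1/\eta=K/6+\sqrt{KT/(8\ln K)}$ and
$$\psi(p)=\frac1\eta\sum_ap(a)\ln p(a)-\sqrt T\sum_a\sqrt{p(a)}.$$
Let $p_t$ maximize $\langle p,\sum_{s<t}y_s\rangle-\psi(p)$ over distributions with all $p(a)\ge4/T$. Take $q_t=\min(p_t,1/K)$. Set $y_t(a)=(\vec r_t[a]-\frac12)/q_t(a)$ if the reward of $a$ is read, and $y_t(a)=0$ otherwise. Zimmert and Seldin (2020) used this sum of regularizers for delayed feedback.

**Gated SquareCB** (linear). Each action has a Vovk–Azoury–Warmuth regressor on the features $(1,x)$, updated only when its reward is read. Let $\hat f(a)$ be the current predictions, $\hat a$ a maximizer, and $\Gamma_a=\hat f(\hat a)-\hat f(a)$. Take
$$q_t(a)=\frac1{K+\gamma\Gamma_a},\qquad p_t=q_t+\Big(1-\sum_aq_t(a)\Big)e_{\hat a}.$$
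The rule for $p_t$ is that of Abe and Long (1999) and Foster and Rakhlin (2020). Only the reading of the greedy action is reduced.

**Gated EXP4** ($N$ policies). Give policy $\pi$ a weight proportional to $\exp(-\eta\sum_{s<t}\hat\ell_s(\pi(s,x_s)))$, with $\eta=\sqrt{\ln N/(KT)}$. Let $p_t(a)$ be the total weight of the policies recommending $a$, and $q_t=\min(p_t,1/K)$. Set $\hat\ell_t(a)=(1-\vec r_t[a])/q_t(a)$ if the reward of $a$ is read, and $0$ otherwise.

## 5. Theoretical analysis

We first show that gating is exactly what replay at true speed requires.

**Theorem 1.**

1. *Let $A$ be gated. In every world, the actions produced by Algorithm 1, jointly with the sequence $(x_t,\vec r_t)$, have the law of a live run. If $C$ is the click rate of this run, then*
$$\mathbb E\hat g=g_A(T),\qquad\mathbb E(\hat g-C)^2\le K/T.$$
*In particular $A$ is evaluable.*
2. *Conversely, suppose that some rule updates the state of an algorithm from one logged record, with the same law as one live round, for every $(s,x,\vec r)$. Then the algorithm has a gated implementation.*

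*Proof.* Condition on the whole sequence $(x_t,\vec r_t)$ and on the previous rounds. Both live and in Algorithm 1, action $a$ is played and read with probability $q_t(a)$, and played unread with probability $p_t(a)-q_t(a)$. The laws agree by induction.

Under the same conditioning, $\hat r_t$ and $\vec r_t[a_t]$ both have mean $\langle p_t,\vec r_t\rangle$. Moreover $\mathbb E(\hat r_t-\frac12)^2=\frac K4\sum_ap_t(a)^2\le\frac K4$. So the differences $\hat r_t-\vec r_t[a_t]$ are martingale increments with second moment at most $(\sqrt K+1)^2/4\le K$. This proves part 1.

For part 2, fix $(s,x)$. Let $Q_{a,r}$ be the live update and $Q'_{u,r}$ the offline one. By assumption,
$$\sum_ap(a)\,Q_{a,\vec r[a]}=\frac1K\sum_uQ'_{u,\vec r[u]}\qquad\text{for all }\vec r.$$
Changing only $\vec r[a]$ gives $p(a)(Q_{a,1}-Q_{a,0})=\frac1K(Q'_{a,1}-Q'_{a,0})$. Let $\tau_a$ be the total variation distance between $Q_{a,0}$ and $Q_{a,1}$. Then $q(a)=p(a)\tau_a\le1/K$.

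Each $Q_{a,r}$ is the sum of the common part $Q_{a,0}\wedge Q_{a,1}$ and a remainder of mass $\tau_a$. After playing $a$, read the reward with probability $\tau_a$ and draw the next state from the normalized remainder. Otherwise draw it from the normalized common part. This implementation is gated. ∎

An evaluable algorithm need not be gated, since a method has to imitate only one number, and only approximately. The next two theorems show that this freedom gains almost nothing.

**Theorem 2 (no context).** *For $T\ge4K$, gated FTRL has*
$$\rho\le\sqrt{\frac{K\ln K}{2T}}+2\sqrt{\frac KT}+\Big(4+\frac{\ln K}6\Big)\frac KT.$$
*Conversely, as $K\to\infty$ and $T/(K\ln K)\to\infty$, every algorithm and every method satisfy*
$$\rho+2\,\mathrm{err}\ge(1-o(1))\sqrt{\frac{K\ln K}{2T}}.$$
*The lower bound uses only stationary worlds. It also holds with $\mathrm{err}$ replaced by $\sup\mathbb E|\hat g-g_A(T)|$.*

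In the upper bound, the entropy pays for the actions whose feedback is capped. The square-root term pays for the others, at lower order. For the lower bound, we hide one good action that the log cannot detect. A learner that exploits it earns clicks that no method can predict.

*Proof of the upper bound.* Let $D$ be the Bregman divergence of $\psi$. Let $\Phi_t$ be the maximum of $\langle p,\sum_{s\le t}y_s\rangle-\psi(p)$ over feasible $p$. Optimality of $p_t$ gives $\Phi_t-\Phi_{t-1}\le\langle p_{t+1},y_t\rangle-D(p_{t+1},p_t)$. Summing, and using $-\ln K/\eta-\sqrt{KT}\le\psi\le0$, we get for every feasible $p^*$
$$\sum_t\langle p^*-p_t,y_t\rangle\le\frac{\ln K}\eta+\sqrt{KT}+\sum_tV_t,\qquad V_t=\langle p_{t+1}-p_t,y_t\rangle-D(p_{t+1},p_t).\tag1$$

If nothing is read, $V_t\le0$. Suppose the reward of $a$ is read, and write $p=p_t(a)$, $p'=p_{t+1}(a)$, $y=y_t(a)$. The divergence $D$ is a sum of nonnegative terms, two per action, and we keep just one of them.

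*Case $p\ge1/K$.* Here $\eta|y|=z:=\eta K/2$. The entropy term gives
$$V_t\le\sup_{p'>0}\Big\{y(p'-p)-\frac1\eta\Big(p'\ln\frac{p'}p-p'+p\Big)\Big\}=\frac p\eta\,(e^{\eta y}-1-\eta y)\le\frac p\eta\cdot\frac{z^2}{2(1-z/3)}.$$
Each such action is read with probability $1/K$, and $1/z-1/3=\sqrt{T/(2K\ln K)}$. The expected total of these terms is therefore at most
$$\frac T{4(1/z-1/3)}=\sqrt{KT\ln K/8}.$$

*Case $p<1/K$.* Here $|y|=1/(2p)$. Put $w=\sqrt{p'}-\sqrt p$ and $k=\sqrt T/(2\sqrt p)$. The square-root term of $D$ equals $kw^2$, and $p\ge4/T$ gives $|y|\le k/2$. Hence
$$V_t\le2y\sqrt p\,w+yw^2-kw^2\le\frac{2y^2p}k=\frac1{\sqrt{pT}}.$$
Each such action is read with probability $p$. Since $\sum_a\sqrt{p_t(a)}\le\sqrt K$, the expected total is at most $\sqrt{KT}$.

The conditional mean of $y_t$ is $\vec r_t-\frac12\mathbf 1$. Take $p^*=(1-4K/T)e_a+(4/T)\mathbf 1$, which loses at most $4K$ clicks against action $a$. Taking expectations in (1) and substituting $\eta$ gives the bound. ∎

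*Proof of the lower bound.* Fix $\alpha\in(0,1)$ and put $\Delta=\alpha\sqrt{K\ln K/(2T)}$, which tends to $0$. In world $0$ all rewards are fair coins. In world $i\in\{1,\dots,K\}$, action $i$ has mean $\frac12+\Delta$ instead. Let $P_i$ be the law of the log in world $i$.

We use a truncated second moment, as in sparse detection (Ingster, 1997). With $\sigma_t=2\vec r_t[u_t]-1$, the likelihood ratio of $P_i$ to $P_0$ is
$$\Lambda_i=\prod_{t:\,u_t=i}(1+2\Delta\sigma_t).$$
Under $P_i$, $\ln\Lambda_i$ is a sum of $T$ i.i.d. terms. It has mean $(\alpha^2+o(1))\ln K$ and variance $O(\ln K)$. As $\alpha^2<\alpha$, Chebyshev's inequality gives $P_i(\Lambda_i>K^\alpha)=o(1)$.

Under $P_0$ and given $(u_t)$, the $\Lambda_i$ are independent with mean 1. Split each one according to whether it exceeds $K^\alpha$, and centre both parts conditionally. The lower part has second moment at most $K^\alpha$. The upper part has mean $P_i(\Lambda_i>K^\alpha)$. Thus
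$$\mathbb E_0\Big|\frac1K\sum_i\Lambda_i-1\Big|\le K^{(\alpha-1)/2}+2P_1(\Lambda_1>K^\alpha)=o(1).\tag2$$

Let $\phi(y)$ be $y-\frac12$ clipped to $[0,\Delta]$, and let $\bar C$ be the average of the means of the actions played. In each of our worlds, $\phi(\bar C)=\bar C-\frac12$ and $\mathbb E|C-\bar C|\le1/(2\sqrt T)$. Also $\mathbb E\phi(\bar C)=g_A(T)-\frac12=\phi(g_A(T))$. As $\phi$ is 1-Lipschitz, either notion of error gives
$$\Big|\mathbb E\phi(\hat g)-\big(g_A(T)-\tfrac12\big)\Big|\le\mathrm{err}+\frac1{2\sqrt T}.$$
Now $g_A(T)-\frac12$ is $0$ in world $0$ and at least $\Delta-\rho$ in the others. By (2), $\frac1K\sum_i\mathbb E_i\phi(\hat g)-\mathbb E_0\phi(\hat g)=o(\Delta)$. Therefore
$$\Delta-\rho\le2\,\mathrm{err}+1/\sqrt T+o(\Delta).$$
Since $1/\sqrt T=o(\Delta)$ and $\alpha$ is arbitrary, the claim follows. ∎

With linear contexts the price is much higher.

**Theorem 3 (linear).** *Let $H=2+(d+1)\ln(1+T)$. With $\gamma=\sqrt{12T/H}$, gated SquareCB has*
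$$\rho\le K\sqrt{3H/T}.$$
*Conversely, there are absolute constants $c,\kappa>0$ with the following property. If $K\ge\kappa$, $d\ge3$ and $T\ge\kappa K^{10}d^3\ln(Kd)$, then every algorithm and every method satisfy*
$$\rho+\mathrm{err}\ge c\,K\sqrt{\frac d{T\ln(Kd)}}.$$
*The lower bound uses only stationary worlds.*

The idea of the lower bound is as follows. Each item interests its own audience, about one visitor in $K$. A good learner shows the item almost only to that audience, up to about $T/K$ times. The log does so only about $T/K^2$ times. Its other records are informative only through linearity. We remove that information in a twin world, which a good learner cannot tell from the original.

*Proof of the upper bound.* Fix a round. Let $a^*$ be an optimal action and $\delta_a=f(x_t,a)-\hat f(a)$. The regret of the round is
$$\sum_aq_t(a)\Gamma_a-\Gamma_{a^*}+\langle e_{a^*}-p_t,\delta\rangle.$$
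The first sum is at most $K/\gamma$. By the inequality of arithmetic and geometric means,
$$\langle e_{a^*}-p_t,\delta\rangle\le\frac\gamma4\sum_aq_t(a)\delta_a^2+\frac1\gamma\Big(\frac1{q_t(a^*)}+\sum_a\frac{p_t(a)^2}{q_t(a)}\Big).$$
Since $p_t(a)/q_t(a)\le K$, the bracket is at most $2K+\gamma\Gamma_{a^*}$. So the regret of the round is at most $3K/\gamma+\frac\gamma4\sum_aq_t(a)\delta_a^2$.

The quantity $\mathbb E\sum_t\sum_aq_t(a)\delta_a^2$ is the expected excess square loss of the regressors on the rewards read. Consider at most $T$ examples in dimension $m$, with labels in $[0,1]$ and squared feature norms at most $X$. The Vovk–Azoury–Warmuth regressor has excess loss at most $\|\vartheta\|^2+m\ln(1+TX/m)$ over any parameter $\vartheta$ (Cesa-Bianchi and Lugosi, 2006, Theorem 11.8). Here this is at most $H$ per action. Hence
$$T\rho\le3KT/\gamma+\gamma KH/4=K\sqrt{3HT}.\qquad∎$$

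*Proof of the lower bound.* We use Lemma 1 of Cai and Low (2011), together with Bernstein's lower bound on the polynomial approximation of $|y|$. They give an absolute constant $c_0>0$ such that, for every even $L$, there are probability measures $\nu_0,\nu_1$ on $[-1,1]$ with equal moments up to order $L$ and
$$\int|y|\,d\nu_1-\int|y|\,d\nu_0\ge c_0/L.$$

Put $n=(K-1)(d-2)$, let $L$ be the least even integer that is at least $2\log_2(10n)$, and set
$$\varepsilon^2=\frac{LnK}{8eT},\qquad h=\frac{c_0\varepsilon}{8L}.$$
Then $h$ is of order $K\sqrt{d/(T\ln(Kd))}$. For $\kappa$ large enough,
$$\varepsilon\le\frac1{2K^2},\quad d\varepsilon^2\le\frac14,\quad11K^2Th\varepsilon^2\le\frac1{50},\quad\frac1{\sqrt T}\le\frac h{20},\quad\frac{\varepsilon^2}{4n}\le\frac{h^2}{10}.\tag3$$
The first three follow from the assumption on $T$, the third quantity being of order $K^5d^{3/2}\sqrt{L/T}$. The last two follow from $K\ge\kappa$. Suppose for contradiction that $\rho+\mathrm{err}\le h/20$.

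*Step 1: the worlds.* Let $\omega_i=(\cos\frac{2\pi i}K,\sin\frac{2\pi i}K)$. The context is uniform on the $n$ points
$$x_{ij}=(\omega_i,e_j)/\sqrt2,\qquad1\le i\le K-1,\quad1\le j\le d-2.$$
Action $K$ always has mean $\frac12$. For $\theta\in[-\varepsilon,\varepsilon]^n$ and $a<K$, define a linear world and its twin by
$$f_\theta(x_{ij},a)=\tfrac38+\tfrac18\langle\omega_a,\omega_i\rangle+\theta_{aj},\qquad\tilde f_\theta(x_{ij},a)=\tfrac38+\tfrac18\langle\omega_a,\omega_i\rangle+\theta_{aj}\mathbf 1\{a=i\}.$$
The first has $w_a=\sqrt2\,(\omega_a/8,\theta_{a\cdot})$, of norm at most 1 by (3).

Call $a$ *off-topic* at $x_{ij}$ if $a\notin\{i,K\}$. The two worlds differ only on off-topic actions. Since $1-\cos(2\pi/K)\ge8/K^2$, these have mean at most $\frac12-\frac1{2K^2}$ in both. So both worlds have the optimal value
$$v(\theta)=\frac12+\frac1n\sum_{i,j}\max(\theta_{ij},0).$$

*Step 2: the method must estimate $v(\theta)$ in the twin world.* In the linear world, let $\mu_t\le v(\theta)$ be the expected reward of round $t$ given the previous rounds. Comparing $C$ with $\frac1T\sum_t\mu_t$ gives
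$$\mathbb E|C-v(\theta)|\le\rho+1/\sqrt T.$$

The expected number of off-topic plays in that world is at most $2K^2T\rho$. Off-topic means in the twin lie in $[\frac14,\frac12]$, so each such play contributes at most $\frac{16}3\varepsilon^2$ to the Kullback–Leibler divergence between the two live runs. By the chain rule and (3), this divergence is at most $1/50$. By Pinsker's inequality, the runs are within total variation $1/10$.

The function $y\mapsto\min(1,|y-v(\theta)|/h)$ takes values in $[0,1]$ and is $1/h$-Lipschitz. Applying it to $\hat g$ and $C$ gives, in the twin world,
$$\mathbb P\big(|\hat g-v(\theta)|\ge h\big)\le\frac{\mathrm{err}}h+\frac1{10}+\frac{\rho+1/\sqrt T}h\le\frac15.\tag4$$

*Step 3: it then separates two priors.* Under prior $k\in\{0,1\}$, draw the $\theta_{ij}/\varepsilon$ independently from $\nu_k$. Let $\tilde P_k$ be the resulting law of the twin log, and $v_k$ the prior mean of $v(\theta)$. The first moments of $\nu_0$ and $\nu_1$ agree, so $v_1-v_0\ge c_0\varepsilon/(2L)=4h$.

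The variance of $v(\theta)$ is at most $\varepsilon^2/(4n)$. By (3), (4) and Chebyshev's inequality, $|\hat g-v_k|<2h$ with probability at least $7/10$ under prior $k$. These two events are disjoint, so
$$\mathrm{TV}(\tilde P_0,\tilde P_1)\ge2/5.\tag5$$

*Step 4: the log cannot separate them.* Condition on all contexts and logged actions, whose law does not depend on $\theta$. The parameter $\theta_{ij}$ affects only the $m_{ij}$ records with context $x_{ij}$ and action $i$, and these groups of records are independent.

Write the rewards of one group as signs $\sigma_l$. Their density with respect to fair coins is
$$\sum_I(2\varepsilon)^{|I|}\Big(\int y^{|I|}d\nu_k\Big)\prod_{l\in I}\sigma_l,$$
where $I$ ranges over subsets of the group. The terms with $|I|\le L$ agree for the two priors. By orthogonality, the total variation for this group is at most
$$\Big(\sum_{l>L}\binom{m_{ij}}l(4\varepsilon^2)^l\Big)^{1/2}.$$
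Now $m_{ij}\sim\mathrm{Bin}(T,1/(nK))$, so $\mathbb E\binom{m_{ij}}l\le(T/(nK))^l/l!$. Jensen's inequality and $l!\ge(l/e)^l$ give
$$\mathrm{TV}(\tilde P_0,\tilde P_1)\le n\Big(\sum_{l>L}\frac{(L/(2e))^l}{l!}\Big)^{1/2}\le n\,2^{-L/2}\le\frac1{10}.$$
This contradicts (5). ∎

Finally, against an arbitrary finite class of policies, gating is almost free.

**Theorem 4 ($N$ policies).** *Gated EXP4 has $\rho\le2\sqrt{K\ln N/T}$.*

*Proof.* The estimates $\hat\ell_t(a)$ are nonnegative, and unbiased for every recommended action. The usual bound for exponential weights gives
$$T\rho\le\frac{\ln N}\eta+\frac\eta2\sup_{\text{worlds}}\sum_t\mathbb E\sum_ap_t(a)\hat\ell_t(a)^2.$$
The conditional mean of the inner sum is at most $\sum_a\max\{1,Kp_t(a)\}\le2K$. Substituting $\eta$ finishes the proof. ∎

*Remark 1.* The last proof also bounds the pseudo-regret against an adaptive adversary. In that game every algorithm has per-trial regret $\Omega(\sqrt{K\ln(N/K)/T})$ when $N\ge2K$ and $T\ge K\ln(N/K)$ (Chase et al., 2025). For $N\ge K^2$, gated EXP4 is therefore optimal there up to a constant.

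*Remark 2.* Gated replay reproduces one live test. Like a live test, it is unbiased for $g_A(T)$, but it need not be close to $g_A(T)$ if the learner is erratic. The supplementary material shows how to obtain many runs from one log. Theorem 3 likewise concerns the law of $C$. It constrains estimates of the mean only through the inequality $W_1\le\mathbb E|\hat g-g_A(T)|+\mathbb E|C-g_A(T)|$.

## 6. Consequences in realistic settings

We report no experiments. The following statements are consequences of the theorems.

### 6.1 Standard algorithms

MOSS has regret $O(\sqrt{K/T})$ in stationary worlds (Audibert and Bubeck, 2009). By Theorem 2, every offline estimate of its mean click rate has worst-case error at least $(\frac12-o(1))\sqrt{K\ln K/(2T)}$. This is of larger order than its entire regret.

LinUCB, with the confidence sets of Abbasi-Yadkori et al. (2011) for each action, has regret $\tilde O(d\sqrt{K/T})$. Fix $d\ge3$ and let $T$ be a large enough polynomial in $K$. By Theorem 3, every method misjudges $CTR_A(T)$ by $\tilde\Omega(\sqrt K)$ times this regret, in some stationary world that is uniformly within $\varepsilon$ of a linear one. No choice of resampling scheme or jitter avoids this.

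### 6.2 Items that come and go

View the actions as $K$ slots whose contents change over time. Take as policies all sequences of slots with at most $M$ switches, so that $N\le(KT)^{M+1}$. Gated EXP4 tracks the best such sequence with regret at most
$$2\sqrt{K(M+1)\ln(KT)/T}.$$
Algorithm 1 evaluates it without bias in one pass through the log. The log does not have to be cut into static windows, and nothing is assumed about how tastes change.

## 7. Conclusion

Time acceleration can be removed by designing the learner so that it never reads an item's feedback more often than the log would supply it. This costs a constant factor against large policy classes. Without contexts it slows learning by a factor of order $\ln K$, and we found the exact leading constant of the regret. With one linear model per item it slows learning by the full factor $K$, up to logarithms, and no other combination of learner and evaluator does better.

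Three questions remain open. Theorem 3 leaves logarithmic gaps and requires a very long horizon, which we did not try to minimize. We do not know whether the constant of Theorem 2 can be reached by a learner whose mean $g_A(T)$ is estimable to within $O(\sqrt{K/T})$. It would also be useful to know how much of the linear price can be avoided by a logging policy that depends on the context.

## Supplementary material

BRED also aims to estimate the whole distribution $CTR_A(T)$ from $B$ runs on one log. A narrower gate achieves this without stationarity.

Suppose that $q_t(a)\le1/(BK)$, with $B\ge2$. Run $B$ copies of Algorithm 1, and deal record $t$ to an independent uniformly chosen copy $J_t$. That copy accepts it with probability $BKq_t(u_t)$, using its own $q_t$, and the other copies reject it. Every copy is scored on every record. Let $\hat g_1,\dots,\hat g_B$ be the outputs.

**Proposition 5.** *For every fixed sequence $(x_t,\vec r_t)$,*
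$$\mathbb E\,W_1\Big(\frac1B\sum_b\delta_{\hat g_b},\ CTR_A(T)\Big)\le\sqrt{\frac KT}+\frac1{\sqrt{2B}}.$$

*Proof.* Each copy reads action $a$ with probability $q_t(a)$. By the proof of Theorem 1, its click rate $C_b$ has law $CTR_A(T)$, and $\mathbb E|\hat g_b-C_b|\le\sqrt{K/T}$.

The variable $C_b$ depends only on the coins of copy $b$ and on the variables $Z_t^b=u_t\mathbf 1\{J_t=b\}$. Let $F$ and $G$ be functions of $Z_t^b$ and $Z_t^{b'}$ respectively, with $b\ne b'$, shifted to vanish at $0$. Then $FG=0$, so $|\mathrm{Cov}(F,G)|=|\mathbb EF|\,|\mathbb EG|$. By Cauchy–Schwarz, $(\mathbb EF)^2\le\mathbb EF^2/B$, that is, $(\mathbb EF)^2\le\mathrm{Var}(F)/(B-1)$. The same holds for $G$. The maximal correlation of $Z_t^b$ and $Z_t^{b'}$ is thus at most $1/(B-1)$.

The maximal correlation of a sequence of independent pairs is the largest of their maximal correlations (Witsenhausen, 1975). So the same bound holds for $C_b$ and $C_{b'}$. At each point, the empirical distribution function of the $C_b$ is then unbiased with variance at most $1/(2B)$. Integrating its mean absolute error over $[0,1]$ and applying the triangle inequality gives the result. ∎

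With $q_t=\min(p_t,1/(BK))$ and $\eta$ retuned, the proof of Theorem 4 gives $\rho\le\sqrt{2(B+1)K\ln N/T}$.
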